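# Unavoidable Deadlocks in Closed-Form Control under Hard and Soft Constraints: Exact Counts for Two Classes of Knotted Workspaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** The closed-form control law of Mehdifar, Bechlioulis and Dimarogonas can stall even when its hard and soft constraints are compatible. This paper asks how many stable deadlocks survive the best choice of constraint functions that their assumptions allow. We consider smooth time-invariant constraints, a soft set that is a ball inside the hard set, and a sufficiently thin activation layer for the hard constraint. If the hard set is a solid torus in $\mathbb R^3$, the least number is exactly the bridge number of its core knot minus one. If the hard set has connected boundary, the number is at least $\mu-1$, where $\mu$ is the least number of conjugates of the boundary subgroup that generate the fundamental group of the obstacle. This bound is exact when the hard set is also simply connected and the dimension is at least six. The lower bounds hold for every relaxation law and, for the original law, persist under small disturbances. The exact values are attained by the original law on a drift-free first-order plant.

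## 1. Introduction

Controllers for constrained nonlinear systems often serve two specifications: a safety requirement that must never fail, and a task to be completed whenever safety permits. Quadratic programs built from Control Lyapunov Functions (CLFs) and Control Barrier Functions (CBFs) settle this priority by online optimization [4]. Prescribed performance designs are instead explicit and need almost no model [2,3]. Mehdifar, Bechlioulis and Dimarogonas [1] gave such a design for general hard and soft constraints. They condense each specification into a scalar function, move the state along the two gradients, and relax the soft constraint when the gradients oppose each other near the hard boundary.

Such laws can stall. In [1], a deadlock appears behind a disc, a slight motion of the target dislodges it in simulation, and the characterization and resolution of deadlocks are left open. Stable deadlocks are known for CLF-CBF programs [5], and changing the CBF of a given safe set does not move them [6]. Changing the task function can help: Reis and Aguiar [7] reshape quadratic CLFs to remove stable deadlocks. The framework of [1] offers far more freedom, since its soft function need only be invex, meaning that every critical point is a global maximizer. We determine limits on what this freedom can achieve.

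The known topological results in control do not settle the question. Those in [9,10] concern the existence of safe feedback. Koditschek and Rimon [8] showed that every smooth compact connected free space has a navigation function, so the topology of the free space alone forces only unstable equilibria. The obstruction studied here comes from how the hard set is embedded in space.

The closest mathematical work concerns height functions on knotted objects, beginning with Milnor [11] and Schubert [12]. Kuiper and Meeks [14] relate the total curvature of a knotted torus to the bridge number, and Tsuboi [16] studies critical points of height functions on domains in $\mathbb R^3$. Agol and Freedman [15] use handle counts and fundamental groups to force several local maxima on knotted hypersurfaces. The idea that knotting forces local maxima is therefore not new. For deadlock, however, only the maxima with free space beneath them matter, and we seek their exact minimum. Handle counts can miss this minimum by an arbitrarily large amount (Example 1).

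**Contributions:** We work with smooth time-invariant constraints, a soft ball inside the hard set, and a thin activation layer.

*(i) Dynamics:* Theorem 1 shows that each superlevel component of the soft function that is cut off from the soft set traps an open set of states, whatever the relaxation law. For nondegenerate functions and a drift-free first-order plant, these components count the stable deadlocks of [1] exactly.

*(ii) Corridors:* Theorem 2 shows that, for a solid torus in $\mathbb R^3$, the least count is the bridge number minus one.

*(iii) General dimension:* Theorem 3 gives a group-theoretic lower bound for every hard set with connected boundary. It is exact for simply connected hard sets in dimension $n\ge6$.

**Notations:** Smooth means $\mathcal C^\infty$, $\|\cdot\|$ is the Euclidean norm, and $\mathbb B(z,R)$ is the open ball with center $z$ and radius $R$. We use Sard's theorem, the Morse lemma, density of Morse functions, general position and tubular neighborhoods as in [19]. We also use the disc theorem [19, Ch. 8]: two smoothly embedded closed $k$-balls in a connected manifold without boundary are carried onto each other by a compactly supported diffeomorphism, which can match given parametrizations if $k$ is less than the dimension of the manifold.

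## 2. Problem Formulation

Consider the plant of [1],
$$\dot x_i=f_i+G_ix_{i+1}\quad(i<r),\qquad \dot x_r=f_r+G_ru, \tag{1}$$
where $x_i,u\in\mathbb R^n$, $n\ge2$, and $f_i,G_i$ depend on $(t,x_1,\dots,x_i)$. Only the nonsingular matrix $G_1$ is known. The position $x:=x_1$ must remain in a hard set $\Omega_h$ and should reach a soft set $\Omega_s$.

**Assumption 1.** $\Omega_h$ is the interior of a compact connected smooth $n$-manifold $V\subset\mathbb R^n$ with boundary $\Sigma$. The set $\Omega_s$ is an open round ball whose closure $B$ lies in $\Omega_h$.

The two specifications are thus always compatible. We scale so that $B$ is the unit ball, and call $X:=\mathbb R^n\setminus\Omega_h$ the *obstacle*. We write $h$ and $g$ for the consolidated functions $\alpha_h$ and $\alpha_s$ of [1].

**Definition 1.** Smooth functions $h,g:\mathbb R^n\to\mathbb R$ are *admissible* if both tend to $-\infty$ at infinity, $\{h>0\}=\Omega_h$, $\{g>0\}=\Omega_s$, $\nabla h\ne0$ where $h=0$, and $\nabla g\neq0$ where $g\le0$.

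These conditions are Assumptions 6 and 11 of [1] and the weak form of its invexity condition (Assumption 9), which [1] notes is sufficient. The optimal functions constructed below have a single critical point, so they are invex.

Put $m:=\nabla g^\top\nabla h$. Under the law of [1], the position satisfies
$$\dot x=a\nabla g+b\nabla h+d, \tag{2}$$
where
$$a=\frac{k_s}{e^2},\qquad e=g+\rho-\rho^{\mathrm n}(t),\qquad b=\frac{k_h\varphi_h}{h^2},\qquad \dot\rho=-\varphi_\gamma\, b\,m-k_\rho\rho. \tag{3}$$
The gains $k_s,k_h,k_\rho$ are positive, $\rho\ge0$ is the relaxation signal, and solutions evolve in $\{h>0,\ e>0\}$. The other terms are as follows.

- $\varphi_h$ is a nonincreasing $\mathcal C^1$ function of $h$. It equals $1$ at $h=0$, is positive for $h<\delta$, and vanishes for $h\ge\delta$. The layer width $\delta$ is called $\delta_h$ in [1].
- $\varphi_\gamma\in[0,1]$ is a $\mathcal C^1$ function of $m/h$. It vanishes for $m\ge0$ and equals $1$ for $m/h\le-\delta_\gamma$, where $\delta_\gamma>0$.
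- $\rho^{\mathrm n}\le0$ is $\mathcal C^1$ and vanishes for $t\ge T$. We take $\rho^{\mathrm n}(0)<\min_Vg$, so that one tuning serves all initial positions.
- $d=f_1$ if $r=1$. If $r\ge2$, then $d=f_1+G_1e_2$, where the recursion of [1] confines the error $e_2$ to a funnel chosen by the designer.

We fix $k_s,k_h,k_\rho,\delta_\gamma$ and $\rho^{\mathrm n}$ arbitrarily and, as in [1], take $\delta$ small.

**Definition 2.** A *pocket* of $g$ is a connected component of $V\cap\{g>c\}$, for some $c<0$, that does not contain $B$. Let $N(g)$ be the supremum of the number of pairwise disjoint pockets, and let $N^*$ be the minimum of $N(g)$ over all admissible $g$.

A *conflict point* is a point of $\Sigma$ where $\nabla g$ is a negative multiple of $\nabla h$. We call $g$ *nondegenerate* if $g|_\Sigma$ is a Morse function. In that case the local maxima of $g|_V$ outside $B$, called *peaks*, are the conflict points at which $g|_\Sigma$ has a local maximum. Every pocket contains a peak, and every peak lies in arbitrarily small pockets. Hence $N(g)$ is then the number of peaks.

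**Objective:** We aim to show that $N(g)$ counts the stable deadlocks of (2)–(3), and to determine $N^*$ from the hard set.

## 3. Main Results

We first relate pockets to the closed loop. We then compute $N^*$ for corridors in three dimensions, and finally treat general dimension.

### 3.1. Pockets and Stable Deadlocks

**Theorem 1.** *Let Assumption 1 hold and let $h,g$ be admissible.*

*(a) For every pocket $U$ there are a nonempty open set $O\subset U\cap\Omega_h$ and constants $\delta_0,\sigma>0$ such that a solution of (2) in $\Omega_h$ that starts in $O$ never leaves $U$, in each of the following cases:*

- *$a,b\ge0$ are arbitrary locally integrable signals, $b=0$ whenever $h\ge\delta_0$, and $\|d\|\le\sigma a$;*
- *$a,b$ are given by (3), with $\delta\le\delta_0$, $\rho(0)=0$ and $\|d\|\le\sigma$.*

*(b) Let $g$ be nondegenerate, $r=1$, $f_1=0$, and $\delta$ sufficiently small. For $t\ge T$, the system (2)–(3) has exactly $N(g)$ asymptotically stable equilibria with $x\notin\Omega_s$. From almost every $(x(0),\rho(0))\in\Omega_h\times[0,\infty)$, the solution either converges to one of them or enters $\Omega_s$ and stays there.*

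*Proof.* See Appendix A. ∎

**Remark 1.** The first case of (a) covers every other choice of barrier, gain schedule or relaxation law that keeps the form (2). For $r=1$ and $f_1=0$, it also covers any time-varying soft function whose gradient stays within $\sigma$ of $\nabla g$. A sufficiently small target oscillation, the remedy of [1, Example 3], therefore cannot empty a pocket. The second case applies to every relative degree, provided $f_1$ and $G_1e_2$ are small. The almost-everywhere statement in (b) concerns the pair $(x(0),\rho(0))$ and makes no separate claim about the single value $\rho(0)=0$.

### 3.2. Knotted Corridors in Three Dimensions

The *bridge number* $\mathrm{br}(K)$ of a knot type $K$ is the least number of local minima of $\|x\|$ on a smooth representative in $\mathbb R^3\setminus\{0\}$ on which $\|x\|$ is Morse. It equals $1$ only for the unknot.

**Theorem 2.** *Let Assumption 1 hold with $n=3$, and let $V$ be a solid torus whose core has knot type $K$. Then*
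$$N^*=\mathrm{br}(K)-1,$$
*and the minimum is attained by a nondegenerate $g$ with a single critical point.*

*Proof.* See Appendix B. ∎

The lower bound does not follow by restricting $g$ to the core, since a local maximum on the core need not be one on $V$. The proof builds a different knot inside a slight thickening of $V$ and applies Schubert's satellite inequality. The same construction gives a bound that involves no controller.

**Corollary 1.** *In the setting of Theorem 2, for every admissible $g$ there is a point of $\Omega_h$ with the following property. Along every path in $V$ from that point to $B$ on which $g$ is piecewise monotone, $g$ has at least $\lfloor\mathrm{br}(K)/2\rfloor$ intervals of decrease.*

*Proof.* See Appendix B. ∎

### 3.3. From Corridors to General Dimension

Suppose that $\Sigma$ is connected, so that $X$ is connected. Choose a base point on $\Sigma$. Let $\Pi:=\pi_1(X)$, and let $P\le\Pi$ be the image of $\pi_1(\Sigma)$. Define
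$$\mu:=\min\bigl\{k\ge1:\ \Pi=\langle t_1Pt_1^{-1},\dots,t_kPt_k^{-1}\rangle\text{ for some }t_1,\dots,t_k\in\Pi\bigr\}.$$
This number is finite, because $\Pi$ is finitely generated and, by van Kampen's theorem, normally generated by $P$.

**Theorem 3.** *Let Assumption 1 hold and let $\Sigma$ be connected.*

*(a) For every $n\ge2$, we have $N^*\ge\mu-1$.*

*(b) If $n\ge6$ and $V$ is simply connected, then $N^*=\mu-1$. The minimum is attained by a nondegenerate $g$ with a single critical point.*

*Proof.* See Appendices C and D. ∎

**Remark 2.** Part (a) is modeled on the classical fact that a knot group is generated by one meridian per bridge. Its proof is inspired by the coloring process of [17]. Part (b) is a high-dimensional analogue, for solid domains, of the equality between bridge number and meridional rank that Cappell and Shaneson asked about for classical knots (see [17]). Its proof is in the spirit of Morse cancellation [18], with the added requirement that no critical point may appear in the ambient space.

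**Remark 3.** By Theorems 1–3, every admissible design has at least $\mathrm{br}(K)-1$, respectively $\mu-1$, disjoint traps once $\delta$ is small. The threshold on $\delta$ depends on $h$ and $g$. We make no claim about thick layers or about the volume of the traps.

## 4. Illustrative Examples

**Example 1** (one polynomial hard constraint). For $x=(\xi_1,\xi_2,\xi_3)\in\mathbb R^3$ and $k\ge2$, set
$$z=\frac{2(\xi_1+i\xi_2)}{1+\|x\|^2},\qquad w=\frac{2\xi_3+i(\|x\|^2-1)}{1+\|x\|^2},$$
$$h=(1+\|x\|^2)^{2k+2}\bigl(\epsilon^2-|z^k-w^{k+1}|^2\bigr).$$
The map $x\mapsto(z,w)$ is inverse stereographic projection to $S^3\subset\mathbb C^2$. On $S^3$, zero is a regular value of $z^k-w^{k+1}$, and its preimage is the $(k,k+1)$ torus knot. For small $\epsilon$, the polynomial $h$ is therefore admissible and $V$ is a tube around this knot. Its bridge number is $k$ [12], so $N^*=k-1$ for any soft ball in the tube.

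All these hard sets are diffeomorphic. Moreover, every torus knot exterior has a handle decomposition with a single 2-handle. Thus neither the topology of the free space nor the handle count of the obstacle bounds $N^*$ from above.

**Example 2** (simply connected hard sets). Let $n\ge6$. Repeated spinning turns the same torus knot into a smooth $(n-2)$-sphere in $\mathbb R^n$ with the same group and meridian [21]. Its tube $V\cong S^{n-2}\times D^2$ is simply connected, and $P$ is generated by the meridian. Rost and Zieschang [20] proved that the least number of meridians generating this group is $k$. Theorem 3 gives $N^*=k-1$.

**Example 3** (which assumption is responsible). Let $V\subset\mathbb R^3$ be a knotted solid torus. Choose a diffeomorphism $F$ from $V$ onto an unknotted solid torus that maps $B$ onto a round ball. Theorem 2 gives a nondegenerate $g_0$ without pockets for the unknotted torus. Extend $g=g_0\circ F$ to a smooth function that is negative outside $V$ and tends to $-\infty$.

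The proof of Theorem 1 uses $g$ only on $V$. Under the conditions of part (b), the soft set is therefore reached from almost every initial condition. By Theorem 2, this $g$ must have critical points in the obstacle. Hence the stable deadlocks in a corridor can be removed by tailoring the soft function to the hard set and giving up invexity outside it.

## 5. Conclusions

For time-invariant constraints and a thin activation layer, no choice of invex soft function, barrier or relaxation law frees the architecture of [1] from stable deadlocks in a knotted corridor. We determined their least number for solid tori in $\mathbb R^3$, and for simply connected hard sets with connected boundary in dimension at least six. For other hard sets with connected boundary, including those in dimensions four and five, we proved only a lower bound.

## Appendix A. Proof of Theorem 1

Here $c$ and $C$ denote positive constants independent of small $\delta$. The set $\{0\le h\le2\delta\}$ shrinks to $\Sigma$ as $\delta\to0$, so both gradients are bounded away from zero on it.

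**Lemma 1.** *There are smooth functions $W_\delta$ on $V$, with $|W_\delta-g|\le C\delta$, that have the following property. Let $A\subset V\cap\{g\le0\}$ be compact and contain no conflict point. Then there is $c_A>0$ such that, for all small $\delta$,*
$$\dot W_\delta\ge c_A(a+b)-C\|d\|\qquad\text{whenever }x\in A,$$
*along every solution of (2) with $a,b\ge0$ and with $b=0$ where $h\ge\delta$.*

*Proof.* Choose a smooth $\chi$ with $\chi'=1$ on $[0,1]$, $0\le\chi'\le1$, and $\chi=0$ on $[2,\infty)$. Set
$$W_\delta:=g+\delta\,\frac{\|\nabla g\|}{\|\nabla h\|}\,\chi(h/\delta)$$
where $h\le2\delta$, and $W_\delta:=g$ elsewhere. Then $\|\nabla W_\delta\|\le C$. If $\theta$ is the angle between $\nabla g$ and $\nabla h$, then
$$\nabla W_\delta^\top\nabla g=\|\nabla g\|^2(1+\chi'\cos\theta)+O(\delta)\qquad(h\le2\delta),$$
$$\nabla W_\delta^\top\nabla h=\|\nabla g\|\|\nabla h\|(1+\cos\theta)+O(\delta)\qquad(h\le\delta).$$
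By compactness, $1+\cos\theta$ has a positive lower bound on $A\cap\{h\le2\delta\}$ for small $\delta$. On the rest of $A$ we have $b=0$, $W_\delta=g$ and $\|\nabla g\|\ge c$. ∎

**Phase I (a lower bound on $a$).** Consider (3) with $\|d\|\le1$ and $\rho(0)\ge0$. Since $-\varphi_\gamma bm\ge0$, we have $\rho\ge0$. Let $L$ bound $\|\nabla g\|/\|\nabla h\|$ on the layer. From $\dot h=am+b\|\nabla h\|^2+\nabla h^\top d$ we obtain, almost everywhere,
$$\frac{d}{dt}\bigl(\rho-L\min\{h,\delta\}\bigr)\le C(a+1)-k_\rho\rho .$$
If $\rho\ge1-\min_Vg$, then $e\ge1$ and $a\le k_s$. Hence $\rho$, and with it $e$, is bounded above. So $a\ge a_0>0$, where $a_0$ depends on $\rho(0)$ but not on $\delta$ or $x(0)$.

**Phase II (part (a)).** Let $U$ be a component of $V\cap\{g>c_0\}$. By Sard's theorem and compactness of $\Sigma$, some interval $[c_1-2\epsilon,c_1+2\epsilon]\subset(c_0,\sup_Ug)$ consists of regular values of $g|_\Sigma$. Then $A:=V\cap\{|g-c_1|\le2\epsilon\}$ contains no conflict point.

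Choose $\delta_0$ so that Lemma 1 applies to $A$ and $W:=W_{\delta_0}$, with $|W-g|<\epsilon$. If $\|d\|\le(c_A/C)a$, then $\dot W\ge0$ whenever $|W-c_1|\le\epsilon$. Let $O:=U\cap\Omega_h\cap\{g>c_1+2\epsilon\}$. A solution starting in $O$ keeps $W\ge c_1+\epsilon$. It therefore keeps $g>c_1$ and stays in $U$. Phase I reduces the second case to the first, after decreasing $\sigma$.

**Phase III (global behavior in (b)).** Let $d=0$. We first show that solutions exist for all time. Regard $b$ as a function of $h$, and put $E:=k_s/e+\int_h^\infty b(s)\,ds$. Then
$$\dot E=-\bigl[a^2\|\nabla g\|^2+(2-\varphi_\gamma)abm+b^2\|\nabla h\|^2\bigr]+a(k_\rho\rho+\dot\rho^{\mathrm n}).$$
If $b>0$ and $\varphi_\gamma<1$, then $m>-\delta_\gamma\delta$. So, for small $\delta$, we have $(2-\varphi_\gamma)m\ge-\|\nabla g\|\|\nabla h\|$ whenever $b>0$. Since $\rho\le e-\min_Vg$,
$$\dot E\le-\tfrac12a^2\|\nabla g\|^2+Ca(1+e).$$
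For small $e$, the inequality $g\le e$ gives $\|\nabla g\|\ge c$. For other $e$, the product $a(1+e)$ is bounded. Thus $\dot E$ is bounded above, and neither $e$ nor $h$ approaches zero in finite time. With Phase I, solutions are complete.

For small $\delta$ we have $b=0$ on $B$, so $\Omega_s$ is forward invariant. There are finitely many conflict points $z$. Fix a small $R$ for which the balls $\mathbb B(z,R)$ are disjoint. We claim that, for small $\delta$, every solution that never enters $\Omega_s$ eventually stays in one of these balls.

By Lemma 1, $\dot W_\delta\ge c\|\dot x\|$ outside the balls of radius $R/2$. Moving from distance $R/2$ to distance $R$ from $z$ therefore raises $W_\delta$ by at least some $\Delta>0$ independent of $\delta$. Choose $\eta<R/2$ and then $\delta$ so that $|W_\delta-g(z)|\le\Delta/3$ on $V\cap\mathbb B(z,\eta)$ and Lemma 1 applies outside these smaller balls.

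Outside the smaller balls, $W_\delta$ grows at a rate bounded below, because $a\ge a_0$. The solution thus visits them at arbitrarily late times. If it leaves $\mathbb B(z,R)$ between a visit to $z$ and the next visit, to $z'$, then $g(z')\ge g(z)+\Delta/3$. This can happen only finitely often, which proves the claim.

**Phase IV (local behavior in (b)).** Near a conflict point $z$, use coordinates $(y,h)$, where $y\in\mathbb R^{n-1}$ vanishes at $z$ and is constant along gradient lines of $h$. Choose $y$ orthonormal at $z$ so that the Hessian of $g|_\Sigma$ is $\Lambda=\mathrm{diag}(\lambda_j)$, with all $\lambda_j\ne0$. Near $z$ we have $m\le-c$, so $(1-\varphi_\gamma)b=0$ for small $\delta$. For $t\ge T$,
$$\dot y=aY(y,h),\qquad \dot h=am+b(h)\|\nabla h\|^2,\qquad \dot e=\frac{k_s\|\nabla g\|^2}{e^2}-k_\rho(e-g), \tag{4}$$
where $Y(0,0)=0$ and $\partial_yY(0,0)=\Lambda$.

Let $e_*$ be the unique positive zero of the last right-hand side at $x=z$. Put $a_*:=k_s/e_*^2$ and $b_*:=a_*\|\nabla g(z)\|/\|\nabla h(z)\|$. Suppose a solution stays in $\mathbb B(z,R)$. Scalar comparison gives $|e-e_*|\le CR$ eventually. For small $R$, the second equation then brings $h$ into the interval $I:=\{b_*/2\le b(h)\le2b_*\}\subset(0,\delta)$ and keeps it there. So the solution eventually stays in the compact convex set
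$$\mathcal Q:=\{\|y\|\le CR\}\times I\times\{|e-e_*|\le CR\}.$$

On $I$ we have $b'\le-2b/h\le-b_*/\delta$. On $\mathcal Q$, the Jacobian of (4) is therefore
$$J=\begin{bmatrix}a_*\Lambda+O(R+\delta)&O(1)&O(R+\delta)\\ O(1)&J_{hh}&O(1)\\ O(1)&O(1)&J_{ee}\end{bmatrix},\qquad J_{hh}\le-\frac c\delta,\quad J_{ee}\le-k_\rho .$$
Let $S:=\mathrm{diag}(\mathrm{sgn}\,\Lambda,-1,-\kappa)$ with $0<\kappa\le1$. For small $R$ and $\delta$,
$$\xi^\top SJ\xi\ge c\|\xi_y\|^2+\frac c\delta\xi_h^2+\kappa k_\rho\xi_e^2-C|\xi_h|\bigl(\|\xi_y\|+|\xi_e|\bigr)-C(\kappa+R+\delta)\|\xi_y\||\xi_e|.$$
Choose $\kappa$ small, then $R\le\kappa$, then $\delta$ small. This form is then positive definite. By convexity of $\mathcal Q$, the difference $\xi$ of two solutions in $\mathcal Q$ satisfies, for some $c'>0$,
$$\frac{d}{dt}\,\xi^\top S\xi\ge c'\|\xi\|^2. \tag{5}$$

Suppose $z$ is not a peak, so that some $\lambda_j>0$. If two distinct solutions differ only in $y_j$ at some time, then $\xi^\top S\xi>0$ at that time. By (5), it would grow without bound if both stayed in $\mathcal Q$. The closed set of states whose forward orbit stays in $\mathcal Q$ thus meets each line parallel to the $y_j$-axis at most once, and is null. Its preimages under the $\mathcal C^1$ flow at the integer times after $T$ are null as well.

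Suppose $z$ is a peak. Then $S$ is negative definite, and (5) is a contraction estimate. Applied to a solution and its time shifts, it shows that every solution staying in $\mathcal Q$ converges to an equilibrium. That equilibrium is unique in $\mathcal Q$, and its Jacobian is Hurwitz. Such a solution exists, by part (a) applied to a pocket inside $\mathbb B(z,R)$.

Each peak thus gives one stable equilibrium, and almost every solution either converges to one of these or enters $\Omega_s$. The argument applies from any initial time, which excludes other asymptotically stable equilibria outside $\Omega_s$. ∎

## Appendix B. Proofs of Theorem 2 and Corollary 1

**A normal form, for any $n$.** Let $g$ be admissible. The flow of $\nabla g/\|\nabla g\|^2$ carries each $x\notin\Omega_s$ to a point $\omega(x)\in\partial B$, and
$$(\omega,g):\ \mathbb R^n\setminus\Omega_s\to S^{n-1}\times(-\infty,0] \tag{6}$$
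is a diffeomorphism. The map equal to $(1-g)\omega$ outside $B$ and to the identity on $B$ is a homeomorphism of $\mathbb R^n$, and a diffeomorphism off $\partial B$. It preserves knot types and $\mu$. For the lower bounds we may therefore assume that $g=1-\|x\|$ outside $B$, and that $N:=N(g)$ is finite.

Given $\epsilon>0$, let $D_j:=\mathbb B(0,1+j\epsilon)$. Call a component of $V\cap D_j$, $j\ge1$, *new* if it misses $D_{j-1}$. New components are pairwise disjoint pockets, so there are at most $N$ of them in total.

**Lower bound.** We use Schubert's satellite inequality ([12]; [13, Theorem 1]) in the following form: *if a knot $K_1$ lies in the interior of a solid torus with core $K$ and has nonzero winding number in it, then $\mathrm{br}(K_1)\ge\mathrm{br}(K)$.*

Add an outer collar to $V$ to obtain a solid torus $V^+$ with the same core. Choose $\epsilon<1/2$ so that the $3\epsilon$-neighborhood of $V$ lies in $V^+$. Mark one point in each new component and one point on $\partial B$. For each marked point $p$, put $\bar p:=(1-2\epsilon/\|p\|)p$.

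*Step 1: every $x\in V\setminus B$ can be joined to some $\bar p$ by a path in $\operatorname{int}V^+\setminus\{0\}$ with nonincreasing radius.* Let $x\in D_j\setminus D_{j-1}$. If its component of $V\cap D_j$ is new, move within that component to its marked point. Otherwise move within it toward $D_{j-1}$. If $j=1$, stop on reaching $\partial B$ and follow $\partial B$ to its marked point. If $j\ge2$, stop at a point of $D_{j-1}$ before entering $D_{j-2}$, and repeat with $j-1$.

Along this path, the radius exceeds its running minimum by less than $2\epsilon$. Move each point radially to that running minimum, and finish radially at $\bar p$.

*Step 2: a loop with few minima.* Take a closed polygon in $\Omega_h\setminus B$ with winding number one. Subdivide it so that the radius is monotone on each edge. At each vertex, insert the path from Step 1 followed by its reverse. The polygon is then homotopic in $V^+$ to a closed chain of paths between the points $\bar p$. On each of these paths the radius is first nondecreasing and then nonincreasing.

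If the chain has more than $N+1$ paths, two of them start at the same point. The chain then splits into two shorter closed chains whose winding numbers add up to its own. Keep one with nonzero winding number, and repeat. We end with a chain of at most $N+1$ paths and nonzero winding number.

*Step 3: a knot with few minima.* Approximate the radius along this loop by a Morse function with at most $N+1$ local minima, and approximate its direction by a smooth map. A further $\mathcal C^2$-small perturbation makes the loop an embedded knot $K_1\subset\operatorname{int}V^+$, with the same winding number and number of minima. Hence $\mathrm{br}(K)\le\mathrm{br}(K_1)\le N+1$.

**Upper bound.** Take a representative of $K$ on which the radius is Morse, with $\mathrm{br}(K)$ local minima at distinct levels. A sphere slightly larger than the lowest minimum encloses a single unknotted arc. Replace this arc by an unknotted arc through the origin on which $\|x\|^2$ has one critical point, a nondegenerate one. Call the resulting knot $K'$, and let $V'$ be its closed tube of small radius $\eta$.

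Translate $K'$ and $V'$ by a generic vector much shorter than $\eta$. Then $\|x\|^2$ is Morse on $\partial V'$ [22, Theorem 6.6]. It still has $\mathrm{br}(K)$ local minima on $K'$, one of them at radius less than $\eta$.

Let $x\ne0$ be a local minimum of the radius on $V'$. It lies in a closed ball of radius $\eta$ centered at some $q\in K'$, and it must be the point of that ball nearest the origin. Thus $\|q\|>\eta$ and $x=(1-\eta/\|q\|)q$. Varying $q$ shows that $q$ is a local minimum on $K'$. There are at most $\mathrm{br}(K)-1$ such points.

By uniqueness of tubular neighborhoods and the disc theorem, some diffeomorphism $\Psi$ of $\mathbb R^3$ maps $V$ onto $V'$ and maps $B$ onto a ball of small radius $\epsilon_0$ about the origin. Then $g:=\epsilon_0^2-\|\Psi\|^2$ is admissible and nondegenerate. It has one critical point and at most $\mathrm{br}(K)-1$ peaks. ∎

**Proof of Corollary 1.** Suppose every point of $\Omega_h$ has a piecewise monotone path to $B$ with at most $k$ intervals of decrease. In Step 2, use these paths instead, each stopped on $\partial B$ and continued along $\partial B$ to one fixed point. Each edge of the polygon now gives a loop, and one of these loops has nonzero winding number.

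On that loop, $g$ turns from increasing to decreasing at most $2k+1$ times: once for each interval of decrease on the two paths, and once on $\partial B$. Step 3 gives $\mathrm{br}(K)\le2k+1$, that is, $k\ge\lfloor\mathrm{br}(K)/2\rfloor$. ∎

## Appendix C. Proof of Theorem 3(a)

Use the normal form of Appendix B. Choose $\eta$ so that the open $4\eta$-neighborhood $\mathcal N$ of $\Sigma$ is tubular, and put $X^+:=X\cup\mathcal N$. For the base point $*\in\Sigma$, we have $\Pi=\pi_1(X^+,*)$, and $P$ is the image of $\pi_1(\mathcal N,*)$.

For each $x\in X^+$, choose a path $\gamma_x$ in $X^+$ from $*$ to $x$. Take it inside $\mathcal N$ if $x\in\mathcal N$, and take $\gamma_*$ constant. For $\|x-y\|<\eta$, let $\theta(x,y)\in\Pi$ be the class of $\gamma_x\cdot[x,y]\cdot\gamma_y^{-1}$ if the segment $[x,y]$ lies in $X^+$. Otherwise let $\theta(x,y)=1$. Then:

- **(T1)** If $x,y\in V$, then $\theta(x,y)\in P$. Indeed, if the segment lies in $X^+$, it lies in $\mathcal N$.
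- **(T2)** If a quadrilateral with sides shorter than $\eta$ has a vertex outside $V$, the product of $\theta$ around it is $1$. Indeed, its convex hull lies in $X^+$.

Fix $\epsilon<\eta$. By induction on $j$, we construct a subgroup $H\le\Pi$ and a labeling $\ell:D_j\to H\backslash\Pi$ by right cosets such that:

- **(L1)** $\ell(y)=\ell(x)\theta(x,y)$ whenever $\|x-y\|<\eta$;
- **(L2)** $\ell(x)$ is fixed by the right action of $P$ whenever $x\in V$.

On $D_0\subset V$, take $H=P$ and $\ell\equiv P$.

Suppose $\ell$ is defined on $D_j$. For $x\in D_{j+1}$, set
$$\bar x:=\frac{1+j\epsilon}{1+(j+1)\epsilon}\,x\in D_j,\qquad \ell(x):=\ell(\bar x)\,\theta(\bar x,x).$$
By (L1), this extends the old labeling. If $\|x-y\|<\eta$, the quadrilateral $\bar x,x,y,\bar y$ has sides shorter than $\eta$. If one of its vertices is outside $V$, then (L1) for $x,y$ follows from (T2) and from (L1) for $\bar x,\bar y$. Otherwise, (T1) and (L2) show that all four labels equal $\ell(\bar x)$, and (L1) again holds.

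By (L1) and (T1), the labels on each component of $V\cap D_{j+1}$ lie in one $P$-orbit. If the component meets $D_j$, this orbit is a fixed point. If the component is new, pick one of its labels $Ht$. Replace $H$ by $\langle H,tPt^{-1}\rangle$, and replace every label by the larger coset containing it. This preserves the properties already established and gives (L2) on the new component.

The subgroup is enlarged at most $N$ times. We thus obtain a labeling of $\mathbb R^n$ with $H$ generated by at most $N+1$ conjugates of $P$. For a finely subdivided loop in $X$ based at $*$, the product of $\theta$ along the loop is its class. By (L1), every element of $\Pi$ fixes the coset $\ell(*)$. Hence $H=\Pi$ and $\mu\le N+1$. ∎

## Appendix D. Proof of Theorem 3(b)

Let $g$ be admissible and nondegenerate. A *summit* is a local maximum of $g|_\Sigma$. At a summit, $\nabla g$ points into one side $M\in\{X,V\}$, which we call the *upper side*. The summits with upper side $X$ are the peaks. Those with upper side $V$ are the local maxima of $g|_X$.

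An *exit* of a summit $p$ is a path in $M\cap\{g<0\}$ from $p$ to a point of $\Sigma$ with two properties. It satisfies $g>g(p)$ after its start, and it is homotopic in $M$, with fixed ends, to a path in $\Sigma$.

**Lemma 2.** *Let $n\ge6$, and let the summit $p$ have an exit. Let $\mathcal A\subset\{g<0\}$ be a finite union of compact smooth arcs, and let $\kappa>0$. Then there is a nondegenerate admissible $\hat g$ whose summits are those of $g$ except $p$. Moreover, $\hat g=g$ near $B$ and near the remaining summits, and $\hat g>g-\kappa$ on $\mathcal A$.*

*Proof.* We span the exit by a rectangle, lower $g$ near the rectangle, and then raise a ridge along its bottom edge. We use the cutoff
$$\beta(s):=\exp\Bigl(1-\frac1{1-s}\Bigr)\quad(s<1),\qquad\beta(s):=0\quad(s\ge1).$$
It satisfies $\beta(0)=1$, $\beta\le-\beta'$ on $[0,1]$, and $\beta''/|\beta'|\to+\infty$ as $s\uparrow1$.

*Step 1: the rectangle.* Near $p$ there are coordinates $(y,v,w)\in\mathbb R\times\mathbb R\times\mathbb R^{n-2}$ in which $M=\{v\ge0\}$ and
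$$g=g(p)+v-y^2-\|w\|^2. \tag{7}$$
For small $\epsilon$, let $\mathcal R:=[-\epsilon,1]\times[0,\epsilon]$, and map its part $y\le\epsilon$ by $(y,v)\mapsto(y,v,0)$.

In the chart, $\{g>g(p)\}$ is convex. We can therefore redirect the exit to start at $(\epsilon,\epsilon,0)$, and use it for the rest of the top edge followed by the right edge. Complete the bottom edge by a path in $\Sigma$ that makes the boundary null-homotopic in $M$. Fill in the rectangle, pushing it off the ball $B$ if necessary.

A collar of $\Sigma$ and general position turn this map into a smooth embedding, unchanged for $y\le\epsilon$, that meets $\Sigma$ transversally and exactly in the bottom edge. We identify $\mathcal R$ with its image. We have $g>g(p)$ on the top and right edges.

Extend the embedding to a slightly larger rectangle $\mathcal R^+\subset\{g<0\}$. Let $\omega$ be as in (6). Since $n-1\ge5$, a small perturbation supported in $\{y>\epsilon/4\}$ achieves the following:

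- $\omega$ embeds $\mathcal R':=\mathcal R^+\cap\{y\ge\epsilon/3\}$ in $S^{n-1}$;
- $\omega(\mathcal R^+\cap\{y\ge\epsilon/2\})$ misses the $\omega$-images of $\mathcal R^+\cap\{y\le\epsilon/3\}$, of $\mathcal A$, and of the critical points of $g|_\Sigma$.

By transversality, we can reparametrize slightly so that $\Sigma$ still meets the rectangle in $\{v=0\}$. For $y\le\epsilon$ we still have $\partial_vg>0$ and $g(y,0)\le g(p)$.

*Step 2: lowering.* Choose $\tau>0$ with $g>g(p)+3\tau$ on the top and right edges. For large $L$, the function
$$k:=g(p)+\tau(1+v/\epsilon)-L(1-y)(\epsilon-v)$$
satisfies $k<g$ on $\mathcal R$. Let $\chi(y)\in[0,1]$ be smooth, with $\chi=0$ for $y\le\epsilon/2$ and $\chi=1$ for $y\ge\epsilon$. On $\mathcal R$, the function $g-\chi\,(g-k)$ has three properties, all open in the $\mathcal C^1$ topology:

- **(R1)** its $v$-derivative is positive;
- **(R2)** on the bottom edge, it has positive derivative at both ends and attains its maximum only at the right end;
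- **(R3)** its minimum on the top edge exceeds its maximum on the bottom edge.

Extend $\chi\,(g-k)$ to a smooth $\phi_0\ge0$ supported in $\{y\ge\epsilon/2\}\cap\operatorname{int}\mathcal R'$. Take tubular coordinates $(f,\zeta)\in\operatorname{int}\mathcal R'\times\mathbb R^{n-3}$ around $\omega(\operatorname{int}\mathcal R')$ in $S^{n-1}$, and pull them back by $\omega$. Let $\vartheta$ be smooth and nonincreasing, equal to $1$ on $(-\infty,\max_{\mathcal R^+}g]$ and to $0$ near $0$. Define
$$\phi:=\phi_0(f)\,\vartheta(g),\qquad s:=\|\zeta\|^2/\eta^2,\qquad g_1:=g-\phi\,\beta(s).$$
In the coordinates (6), $\partial g_1/\partial g\ge1$, so $g_1$ is admissible. For small $\eta$, it satisfies (R1)–(R3), and it equals $g$ near $B$, near $\mathcal A$ and near the critical points of $g|_\Sigma$.

We claim that, for small $\eta$, no critical point of $g_1|_\Sigma$ in the support of $\phi\beta$ has negative semidefinite Hessian. Suppose such points $x_\eta$ exist and converge to $x_*$ along a sequence $\eta\to0$.

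The map $\zeta$ is a submersion, and $(\ker d\zeta)^\perp$ has dimension $n-3\ge3$. This space therefore contains a unit vector $\nu$ that is tangent to $\Sigma$ at $x_\eta$ and satisfies $\zeta^\top d\zeta(\nu)=0$. Along the geodesic of $\Sigma$ in direction $\nu$, we have $s'=0$ and $s''\ge c/\eta^2$ at $x_\eta$. Hence
$$0\ge g_1''\ge-C+c\,\phi|\beta'|/\eta^2 .$$
It follows that $\phi|\beta'|=O(\eta^2)$. Thus $\phi\beta'\nabla s=O(\eta)$ and $\phi\beta\to0$. Also $\beta\nabla\phi\to0$: either $\phi(x_*)>0$ and $\beta\to0$, or $x_*$ is a zero of the nonnegative function $\phi$ and $\nabla\phi\to0$. So $x_*$ is a critical point of $g|_\Sigma$. This contradicts Step 1 and proves the claim.

Away from the old summits, every critical point of $g_1|_\Sigma$ now has a positive Hessian eigenvalue. By compactness, this property survives $\mathcal C^2$-small perturbations. We may therefore make $g_1$ nondegenerate by a small perturbation, supported near $\Sigma$ and away from the summits, without creating a summit. We then perturb $\mathcal R$ slightly, away from $p$, so that its bottom edge stays in $\Sigma$ and contains no critical point of $g_1|_\Sigma$ other than $p$.

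*Step 3: raising.* Extend $(y,v,w)$ from a neighborhood of $p$ to tubular coordinates around $\mathcal R=\{w=0\}$ in which $\Sigma=\{v=0\}$. Put $\gamma(y):=g_1(y,0,0)$ and $\lambda(y):=g_1(y,\epsilon,0)-\gamma(y)$.

By (R2), there is a smooth $\psi\ge0$, vanishing near both ends of $[-\epsilon,1]$, with $(\gamma+\psi)'>0$. By (R3), $\psi<\lambda$. Choose a smooth $\varrho\ge0$ supported in $(-\epsilon',1)$, with $\epsilon'$ small, such that $\varrho(0)=1$ and $\varrho'>-1/\max(\psi/\lambda)$. Define
$$\Phi(y,v):=\psi(y)\,\varrho\Bigl(\frac{g_1(y,v,0)-\gamma(y)}{\lambda(y)}\Bigr),\qquad g_2:=g_1+\Phi(y,v)\,\beta(\|w\|^2/\eta^2).$$
At $w=0$, both $g_1$ and $g_1+\Phi$ have positive $v$-derivative. For small $\eta$, so does $g_2$ throughout the modified region. Since $g_2=g_1<0$ at $v=\epsilon$, the function $g_2$ is admissible. Also $g_2\ge g_1$, with equality near $B$ and near the other summits.

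On $\Sigma$ we have $g_2=g_1+\psi(y)\beta(s)$, where now $s=\|w\|^2/\eta^2$. The support of the added term contains $p$, since $\psi'(0)>0$. We claim that, for small $\eta$, this support contains no critical point of $g_2|_\Sigma$ with negative semidefinite Hessian. Otherwise, take such points with $\eta\to0$, $y\to y_*$ and $s\to s_*\in[0,1]$.

If $y_*=0$, then (7) shows that $g_2$ has negative radial derivative in $w$ unless $w=0$. At $w=0$, we have $\partial_yg_2=(\gamma+\psi)'>0$. So the points are not critical.

Let $y_*\neq0$. The equation $\partial_yg_2=0$ gives
$$\gamma'(y_*)+\psi'(y_*)\beta(s_*)=0. \tag{8}$$
Since $(\gamma+\psi)'>0$, this forces $s_*>0$ and $\psi'(y_*)\ne0$. As $\psi\ge0$, it follows that $\psi(y_*)>0$. The equation $\partial_wg_2=0$ gives
$$2\psi\,|\beta'(s)|\sqrt s=\eta\,\|\partial_wg_1\|. \tag{9}$$
Thus $\beta'(s_*)=0$, so $s_*=1$, and (8) yields $\gamma'(y_*)=0$. The limit point is not critical for $g_1|_\Sigma$, so $\partial_wg_1\ne0$ there. By (9), $|\beta'(s)|\ge c\eta$. The second radial derivative of $g_2$ in $w$ is then
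$$\psi\,(4s\beta''+2\beta')/\eta^2+O(1)\ \ge\ \psi|\beta'|/\eta^2+O(1)\ \to\ +\infty,$$
a contradiction.

So $p$ has been removed and no summit has been created. A final small perturbation, as in Step 2, gives $\hat g$. ∎

We now prove Theorem 3(b) by choosing a good initial function and cancelling its surplus peaks.

**Phase I (an initial function).** Let $V^+$ be $V$ together with an open outer collar. It is simply connected. In the closed planar unit disc $E$, take disjoint closed convex caps $E_1,\dots,E_\mu$, each cut off by a chord, with $0\in\operatorname{int}E_1$. Let $E_0$ be the closure of the rest. Draw a connected graph $\Gamma\subset\operatorname{int}E\setminus\{0\}$ consisting of a hub in $E_0$, a leg from the hub into each cap, and a bouquet of circles at the end of each leg.

Define a map $\iota:E\to\mathbb R^n$ as follows. Collapse $E_0$ onto the legs, with each chord going to a point. Map the legs to paths in $\operatorname{int}X$ that end in the collar $V^+\setminus V$ and represent the elements $t_i$ in the definition of $\mu$. Keep the map constant on the part of each leg inside its cap. Map each bouquet to generators of the fundamental group of the collar. Since $V^+$ is simply connected, the map extends over the caps so that
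$$\iota(E_i)\subset V^+\ (i\ge1),\qquad \iota(E_0\cup\Gamma)\subset\operatorname{int}X,\qquad \iota(0)\in\Omega_h .$$
By construction, $\pi_1(\Gamma)\to\Pi$ is onto. These conditions are open, so we may take $\iota$ to be a smooth embedding.

By the disc theorem, there are global coordinates $(x',x'')\in\mathbb R^2\times\mathbb R^{n-2}$ in which $\iota(x')=(x',0)$. Put $Q:=\|x'\|^2+L\|x''\|^2$ and $\mathcal E_i:=\{Q\le1,\ x'\in E_i\}$. For large $L$, the set $\mathcal E_0$ lies in $\operatorname{int}X$, and the convex sets $\mathcal E_1,\dots,\mathcal E_\mu$ lie in $V^+$. After changing the coordinates inside $\Omega_h$, again by the disc theorem, we have $B=\{Q\le\epsilon_0\}$ for a small $\epsilon_0$.

Let $g$ be a $\mathcal C^2$-small perturbation of $\epsilon_0-Q$, supported near $\Sigma$, that is nondegenerate and has summits of distinct heights. It is admissible and strictly concave in these coordinates. For some level $c_1$,
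$$\Gamma\subset\{g>c_1\}\subset\{Q\le1\}.$$
In every use of Lemma 2 below, we include $\Gamma$ in $\mathcal A$ and take $\kappa$ small. Thus $g>c_1$ on $\Gamma$ throughout.

**Phase II (peaks above $c_1$).** Each such peak lies in some $\mathcal E_i$ with $i\ge1$. For each $i\ge2$, keep the highest one in $\mathcal E_i$, if there is any. Join every other one by a straight segment to the peak kept in its cap, or to $0$ if it lies in $\mathcal E_1$.

By concavity, the segment from such a peak $p$ enters $X$ and satisfies $g>g(p)$ after its start. Up to its first return to $\Sigma$, it lies in the collar $X\cap V^+$. This initial piece is therefore an exit. Remove these peaks one at a time by Lemma 2, including the remaining exits in $\mathcal A$. For small $\kappa$ they remain exits. At most $\mu-1$ peaks above $c_1$ are left.

**Phase III (summits with upper side $V$).** Let $q$ be the highest point of $\Sigma$. The connected set $\{g>g(q)\}$ contains $B$ and misses $\Sigma$, so the upper side of $q$ is $V$.

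Let $p\ne q$ be another summit with upper side $V$. By (6), the shell $\{g(p)<g<0\}$ is connected, and it contains $q$. Follow a path in this shell from $p$ toward $q$, starting along $\nabla g$, until it first meets $\Sigma$. This path is an exit, because $V$ is simply connected and $\Sigma$ is connected. Remove all such summits by Lemma 2.

Now $q$ is the only local maximum of $g|_X$. Every component of $X\cap\{g>c\}$ contains a local maximum, so each of these sets is connected.

**Phase IV (the remaining peaks).** Let $p$ be a peak with $g(p)\le c_1$. The connected set $X\cap\{g>g(p)\}$ contains the points just above $p$, the point $q$, and the graph $\Gamma$. Since $\pi_1(\Gamma)\to\Pi$ is onto, every homotopy class of paths in $X$ from $p$ to $q$ has a representative that lies in this set after its start. The class of a path in $\Sigma$ gives an exit, and Lemma 2 removes $p$. No summit is created, so the argument can be repeated.

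At most $\mu-1$ peaks remain. The final function is admissible, nondegenerate and unchanged near $B$, so it has a single critical point. With part (a), this gives $N^*=\mu-1$. ∎
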